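\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{corl}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Strategic Growth with Income Shares:\\ A Sharp Threshold for Equilibrium Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask when strategic interaction alone can make a concave one-sector economy fluctuate. Agents have heterogeneous recursive preferences over their own consumption, with constant or decreasing marginal impatience, and use pure stationary Markov strategies, continuous or not. If output is a common pool, every equilibrium path is monotone after the first period. If agents save out of fixed income shares, every equilibrium path converges provided that $(1-\bar\theta)f'(0)\le 1$, where $\bar\theta$ is the largest share and $f$ is the production function. With two agents, or when all shares are below one half, no larger bound on $f'(0)$ guarantees convergence. Cycles do not require heterogeneity: for every Cobb--Douglas technology they arise among equal partners with suitable identical preferences, and cycles of any period arise when such partners are patient and numerous enough. Nevertheless, an invariant measure of a Borel equilibrium has zero entropy if the law of motion has finitely many discontinuities, or if the logarithm of some agent's saving is integrable.
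\end{abstract}

\section{Introduction}

This paper studies the long-run behavior of Markov perfect equilibria in a one-sector growth model with several agents. The agents operate one concave technology and care only about their own consumption. They may differ in utility, in impatience and in income. Any one of them, acting alone, would choose a monotone capital path. The question is whether they can generate fluctuations together.

\citet{ATD} raise this question for preferences with decreasing marginal impatience. They describe an economy in which each agent saves out of a fixed share of output, and then analyze a recursive formulation in which each agent may consume whatever the other leaves. From a local study of first-order conditions they conclude that Markovian paths may oscillate around a steady state, even in the long run. We show that their two formulations have different dynamics, and that the ownership of output is what decides the question.

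The main difficulty is that Markov equilibria need not be regular. Strategies may be discontinuous, value functions need be neither concave nor increasing, and agents may take turns at saving. We therefore work with revealed preference inequalities, which hold in every equilibrium. There are four main results.

First, in the common-pool formulation every equilibrium path is monotone from date one (Theorem \ref{thm:monotone}). The oscillating solutions of \citet{ATD} are therefore not equilibria.

Second, with income shares there is a threshold. Let $\bar\theta$ be the largest share. If
\begin{equation}\label{eq:threshold}
(1-\bar\theta)f'(0)\le 1,
\end{equation}
the economy cannot grow without the saving of its largest owner, and every path of every equilibrium converges (Theorem \ref{thm:converge}). With two agents, or when all shares are below one half, any larger bound on $f'(0)$ admits an economy with an equilibrium cycle (Theorem \ref{thm:sharp}). With two agents the cycle can be made to attract every positive initial stock. For $n$ equal partners the threshold is a gross return of $n/(n-1)$. Our examples with unequal shares have finite marginal utility at zero, and we leave open whether \eqref{eq:threshold} is sharp when one of three or more agents owns at least half of output.

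Third, cycles need neither heterogeneity nor an unusual technology. For every Cobb--Douglas function and any number $n\ge2$ of equal partners, suitable identical preferences give a two-period cycle (Corollary \ref{cor:CD}). For arbitrary utility and technology, any feasible interior cycle is an equilibrium once identical agents are patient and numerous enough (Theorem \ref{thm:many}).

Fourth, the complexity of fluctuations is limited. An invariant measure of a Borel equilibrium has zero entropy if the law of motion has finitely many discontinuities, or if the logarithm of some agent's saving is integrable (Theorem \ref{thm:entropy}). The second case assumes no continuity at all.

After a review of related work, Section \ref{sec:env} sets up the two games and Section \ref{sec:space} derives the restrictions that optimality places on strategies. Sections \ref{sec:conv}, \ref{sec:cycles} and \ref{sec:entropy} treat convergence, cycles and entropy, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

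\subsection{Related Literature}

With one agent, monotonicity of optimal paths survives both recursive preferences \citep{BK} and nonconcave production \citep{DN}. With many price-taking households, \citet{BF} obtain convergence when capital income increases with capital, as it does under a Cobb--Douglas technology. Corollary \ref{cor:CD} shows that this condition does not give convergence in our game. \citet{PS} report numerical evidence of nonmonotone Markovian paths in a different strategic model, in which households have power in the capital market.

The common-pool game goes back to \citet{LM}, and \citet{Sun} proves existence for symmetric players. \citet{DS} ask how far strategic dynamics can depart from optimal dynamics and exhibit chaotic equilibria. \citet{AS} realize arbitrary Lipschitz dynamics in suitably chosen resource games. By Theorem \ref{thm:monotone}, such examples must lie outside the class of common-pool games considered here. That theorem extends the monotonicity arguments of this literature to heterogeneous recursive preferences, and we claim no priority for its additive case. Our main results concern individual limits on consumption. Such limits appear in the stochastic existence theory of \citet{Amir}, but we know of no earlier threshold or entropy theorem for the resulting deterministic dynamics.

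The closest results on fluctuations concern durable public goods. \citet{BNP} find continuous Markov equilibria with damped oscillations and limit cycles, and \citet{Bat} obtains chaos. In those models the stock enters utility directly and payoffs are linear in private contributions. With strictly concave utility from consumption alone, we find that continuous equilibria are monotone, and that cycles come from discontinuous ones.

Several of our tools have antecedents. Each period of the income-share game is a contribution game in the sense of \citet{BBV}. Discontinuous strategies are used to support particular stocks by \citet{BR}, \citet{DoS} and \citet{KS}. Our auxiliary existence lemma combines a potential function, in the spirit of \citet{MS}, with a fixed point argument on monotone functions of the kind used by \citet{Sun}. The entropy proof uses a partition of variable mesh, an idea of \citet{Mane}.

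\section{The Environment}\label{sec:env}

There are $n\ge2$ agents and one good, and time is discrete. Agent $i$ values a consumption stream by
\[
\sum_{t=0}^\infty\Big(\prod_{s=0}^{t-1}\alpha_i(c_s)\Big)u_i(c_t),
\]
which corresponds to the aggregator $U_i(c,v):=u_i(c)+\alpha_i(c)v$. A stock $k$ yields output $f(k)$, which includes any undepreciated capital. An \emph{economy} satisfies the following assumptions.
\begin{enumerate}[leftmargin=3em]
\item[(U1)] $u_i$ is continuous on $\mathbb R_+$, with $u_i(0)=0$, and $C^2$ on $\mathbb R_{++}$, with $u_i''<0<u_i'$.
\item[(U2)] $\alpha_i$ is continuous, nondecreasing and concave on $\mathbb R_+$ and $C^2$ on $\mathbb R_{++}$, with $\alpha_i(0)>0$ and $\sup\alpha_i<1$.
\item[(T)] $f$ is continuous on $\mathbb R_+$, with $f(0)=0$, and $C^2$ on $\mathbb R_{++}$, with $f''<0<f'$. Moreover, $f'(\infty)<1<f'(0)\le\infty$.
\end{enumerate}
Constant discount factors are allowed. We call an economy \emph{regular} if in addition $\alpha_i''<0<\alpha_i'$, $u_i'(\infty)=0$ and $\alpha_i(0)f'(0)>1$ for all $i$. It satisfies the \emph{Inada condition} if $u_i'(0)=\infty$ for all $i$. Regularity and the Inada condition together give the assumptions of \citet{ATD} on preferences and technology.

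Let $k_m$ be the positive fixed point of $f$. The state space is $K:=[0,\bar k)$ with $\bar k:=k_m+1$. This choice is only a convenience. The equilibria that we construct restrict to $[0,k_m]$, and our results on arbitrary equilibria hold on $[0,k_m]$ with the same proofs.

A stationary profile consists of functions $c_i:K\to\mathbb R_+$ with $\sum_ic_i\le f$. Its \emph{law of motion} is $g:=f-\sum_ic_i$, and its \emph{paths} satisfy $k_{t+1}=g(k_t)$. We distinguish two games.

In the \emph{income-share game} $\mathcal S$, agent $i$ owns a share $\theta_i>0$ of output, with $\sum_i\theta_i=1$. She saves $s_i(k)\in[0,\theta_if(k)]$ and consumes the rest of her income, so that $g=\sum_is_i$. We write $\bar\theta:=\max_i\theta_i$. In the \emph{common-pool game} $\mathcal C$, she may consume any amount up to $f(k)-\sum_{j\ne i}c_j(k)$. These are, respectively, the constraints of problems (SP$_i$) and (DP$_i$) in \citet{ATD}.

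\begin{defn}
An \emph{equilibrium} is a stationary profile such that, from every initial stock, each agent's strategy is optimal among all her feasible plans, given the strategies of the others.
\end{defn}

No continuity or measurability is imposed unless it is stated.

\section{The Strategy Space}\label{sec:space}

Given the strategies of the others, agent $i$ effectively chooses the next stock $z$ and consumes $y_i(k)-z$, where $y_i(k):=f(k)-\sum_{j\neq i}c_j(k)$. Her choice is confined to a \emph{window} $[\ell_i(k),y_i(k)]$. In $\mathcal C$ we have $\ell_i=0$. In $\mathcal S$,
\begin{equation}\label{eq:window}
\ell_i(k)=\sum_{j\ne i}s_j(k),\qquad y_i(k)=\ell_i(k)+\theta_if(k).
\end{equation}
The lower end of the window is the only difference between the games.

Let $V_i\ge0$ be the payoff function of a profile. It is the unique bounded solution of $V_i(k)=U_i(c_i(k),V_i(g(k)))$. Since payoffs are bounded and $\sup\alpha_i<1$, the profile is an equilibrium if and only if
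\begin{equation}\label{eq:bellman}
V_i(k)\ge U_i\big(y_i(k)-z,V_i(z)\big)\quad\text{for all } i,\ k\in K,\ z\in[\ell_i(k),y_i(k)].
\end{equation}

For $v\geq0$, the marginal rate of substitution
\begin{equation}\label{eq:mrs}
m_i(c,v):=\frac{u_i'(c)+\alpha_i'(c)v}{\alpha_i(c)}
\end{equation}
is strictly decreasing in $c$. Hence an agent with more resources is more willing to save, whatever the shape of $V_i$. The next two results follow from this fact and are proved in Appendix \ref{app:space}.

\begin{lemm}\label{lem:RP}
In any equilibrium of $\mathcal S$ or $\mathcal C$, the following hold for each agent $i$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $\ell_i(k)\le z<g(k)$, then $V_i(z)<V_i(g(k))$.
\item If $\ell_i(k)\le g(k')<g(k)$, then $y_i(k')\le y_i(k)$ and $V_i(k')\le V_i(k)$.
\end{enumerate}
\end{lemm}

\begin{prop}\label{prp:inject}
In any equilibrium of $\mathcal S$ or $\mathcal C$, at most countably many stocks have more than one preimage under $g$. Consequently $g$ is monotone on every interval on which it is continuous. If $g$ is continuous on $K$, it is nondecreasing and all paths are monotone.
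\end{prop}

\section{Convergence}\label{sec:conv}

\subsection{Monotone Paths}

\begin{thrm}\label{thm:monotone}
In $\mathcal C$, every equilibrium path is monotone from date one. In $\mathcal S$, the same is true of every equilibrium path such that $\sup_t\ell_i(k_t)\le\inf_tk_t$ for some $i$. In particular, a convergent equilibrium path of $\mathcal S$ is eventually monotone if $\liminf_t s_i(k_t)>0$ for some $i$.
\end{thrm}

\begin{proof}
The inequality $\sup_t\ell_i(k_t)\le\inf_tk_t$ is automatic in $\mathcal C$. Assume that it holds, and let $s,t\ge1$ with $k_s<k_t$. Lemma \ref{lem:RP}(a), applied at $k_{t-1}$, gives $V_i(k_s)<V_i(k_t)$. If $g(k_t)<g(k_s)$, part (b) would give $V_i(k_t)\le V_i(k_s)$. Hence $g$ is nondecreasing on $\{k_t:t\ge1\}$, and the path is monotone from date one. For the last statement, use $\ell_i(k_t)=k_{t+1}-s_i(k_t)$ and apply this conclusion to a tail of the path.
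\end{proof}

\subsection{An Indispensable Saver}

In $\mathcal S$ an agent cannot undo the saving of the others, so the preceding argument does not cover large movements. Put $\phi(k):=(1-\bar\theta)f(k)$, and let $\kappa\ge0$ be the largest fixed point of $\phi$. This is the largest stock that can be maintained without the largest owner. By strict concavity, $\kappa=0$ exactly when \eqref{eq:threshold} holds.

\begin{thrm}\label{thm:converge}
An equilibrium path of $\mathcal S$ with $k_t\ge\kappa$ for all large $t$ is eventually monotone or converges to $\kappa$. In particular, if $(1-\bar\theta)f'(0)\le1$, every path of every equilibrium converges.
\end{thrm}

The proof, in Appendix \ref{app:conv}, follows the path through a trough. The largest owner values each stock in the recovery at least as much as the stock that preceded the trough. Her choice two periods before the trough then limits how far the recovery can go. The outcome is that successive peaks $P$ and $P'$ satisfy $P'<\phi(P)$.

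\subsection{Discussion}

Both theorems use the optimality of only one agent, so no amount of heterogeneity can overturn them. The proof of Theorem \ref{thm:monotone} compares only stocks on the path. It therefore also applies to equilibria defined only near an interior steady state.

It is worth locating the source of the oscillations in \citet[Section 5.2]{ATD}. They write consumption as $G^i(k,k')$, substitute one period's resource constraint into the next, and linearize. With $D_1:=f'-G_1^i-G_1^j>0$ and $D_2:=G_2^i+G_2^j$, the resulting roots are $-D_1$ and $D_1/(1+D_2)$. But the resource constraint itself requires $(1+D_2)g'=D_1$ at the steady state. The root $-D_1$, which is always negative, is introduced by the substitution. Theorem \ref{thm:monotone} shows that a negative value of the other root cannot describe an equilibrium either.

\section{Cycles}\label{sec:cycles}

From now on we consider the game $\mathcal S$. Proofs omitted from this section are in Appendix \ref{app:cycles}.

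\subsection{The Threshold}

\begin{thrm}\label{thm:sharp}
Fix the shares, suppose that $n=2$ or $\bar\theta<1/2$, and let $A>1$. The following are equivalent.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $(1-\bar\theta)A\le1$.
\item In every economy with these shares and $f'(0)\le A$, every equilibrium path converges.
\end{enumerate}
When \emph{(i)} fails, some regular economy with $f'(0)\le A$ has an equilibrium with a two-period cycle. If $n=2$, there is such an example in which every path from a positive stock reaches the cycle in finite time. If the shares are equal, there is such an example with identical agents and the Inada condition.
\end{thrm}

The theorem covers equal shares for every $n\ge2$, and it covers some share vector for every value of $\bar\theta\in(0,1)$.

When $\bar\theta<1/2$, we support the cycle by a collapse of saving that no single agent can reverse. The two-agent case uses a different mechanism, to which we turn next.

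\subsection{Attracting Cycles}

Suppose there are stocks $0<a<b$ and positive numbers $\sigma_i$ with sum $b$ such that, for all $i$,
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $\sigma_i<\theta_if(a)$ and $\sigma_i<b-a$,
\item $\theta_if'(b)>1$,
\item $f(b)-f(a)-f'(b)(b-a)\le a$.
\end{enumerate}
On the set $H:=\{k\in K:f(k)\ge a\}$, consider the strategies
\begin{equation}\label{eq:push}
s_i(a)=\sigma_i,\qquad s_i(k)=\theta_ia\quad\text{for }k\in H\setminus\{a\}.
\end{equation}
Every other stock in $H$ leads to $a$, and $a$ leads to $b$.

\begin{prop}\label{prp:attract}
Assume \emph{(T)} and \emph{(C1)--(C3)}.
\begin{enumerate}[label=\emph{(\alph*)}]
\item There are preferences for which the economy is regular and \eqref{eq:push} extends to an equilibrium on $K$. In it, every path from a positive stock reaches the cycle $\{a,b\}$ in finite time.
\item If $\theta_i=1/n$ and $\sigma_i=b/n$, there are identical preferences with the Inada condition for which the economy is regular and \eqref{eq:push} extends to an equilibrium on $K$.
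\end{enumerate}
\end{prop}

At $a$ the agents coordinate on a large investment. By (C1), the others save so much that no agent can hold the economy at $a$. Among the stocks that she can reach, $b$ is her best choice. This coordination makes $a$ more valuable than the stocks around it. Every agent who can reach $a$ therefore aims for it, and this is what brings the economy back down from $b$.

\begin{corl}\label{cor:CD}
Let $f(k)=k^p$ with $0<p<1$, and let $n\ge2$ agents hold equal shares. There are identical preferences, with $u(c)=c^{1-\eps}$ and decreasing marginal impatience, for which an equilibrium has a two-period cycle that attracts every stock in a neighborhood of the cycle.
\end{corl}

\begin{proof}
Define $b_0$ by $f'(b_0)=n$, and put $a_0:=(1-1/n)b_0$. Then $f(a_0)>na_0\ge b_0$. Since $f'(k)\le nb_0/k$ for $k\le b_0$,
\[
f(b_0)-f(a_0)-n(b_0-a_0)\le\Big(n\log\frac n{n-1}-1\Big)b_0\le(2\log2-1)b_0<a_0.
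\]
Take $b$ slightly below $b_0$, $a$ slightly below $(1-1/n)b$, and $\sigma_i=b/n$. Then (C1)--(C3) hold, and the preferences constructed for Proposition \ref{prp:attract}(b) have the stated form.
\end{proof}

For $f(k)=\sqrt k$ and two agents, one may take $a=0.029$ and $b=0.06$. The discount factor in the construction is then close to $0.98$.

\subsection{Many Agents}

So far preferences have been chosen to fit the cycle. Now fix any $u$, $\alpha$ and $f$ satisfying (U1), (U2) and (T). Let $\mathcal S_n$ be the game with equal shares, $u_i(c)=u(nc)$ and $\alpha_i(c)=\alpha(nc)$. This is the $n$-fold replica of the one-agent economy, with $k$ read as capital per head.

Call a sequence in $(0,k_m)$ \emph{simple} if it takes finitely many values, satisfies $k_{t+1}\le f(k_t)$, and has $k_{s+1}=k_{t+1}$ whenever $k_s=k_t$. Let $w_t$ be the utility, under $(u,\alpha)$, of the stream $(f(k_s)-k_{s+1})_{s\ge t}$, and put
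\[
d_t:=u(f(k_t))+\alpha(f(k_t))\,u(f(k_{t+1})).
\]

\begin{thrm}\label{thm:many}
Let $(k_t)$ be simple. If $w_t>d_t$ for all $t$, it is a path of a symmetric equilibrium of $\mathcal S_n$ for all large $n$. Conversely, if it is such a path for infinitely many $n$, then $w_t\ge d_t$ for all $t$.
\end{thrm}

\subsection{Discussion}

A simple sequence ends in a cycle, and consumption is positive at the largest stock of that cycle. Hence $w_t\to\infty$ as $\alpha(0)\to1$, while $d_t\le2u(\bar k)$. For given $u$ and $f$, every simple sequence is therefore an equilibrium path if $\alpha(0)$ is close enough to one and $n$ is then large enough. This includes cycles of every period, as well as steady states above the golden rule.

The cycles of Theorem \ref{thm:many} are not attracting, since nearby stocks lead to a collapse of saving. By Proposition \ref{prp:inject}, no construction of a cycle can avoid discontinuities.

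\section{Entropy}\label{sec:entropy}

Since cycles of every period occur, one might expect chaos as well. The usual statistical criterion for chaos is that $g$ have positive Kolmogorov--Sinai entropy with respect to an invariant distribution of the stock.

\begin{thrm}\label{thm:entropy}
Consider an equilibrium of $\mathcal S$ in Borel strategies, and let $\mu$ be a $g$-invariant Borel probability measure on $K$. Then $h_\mu(g)=0$ under either of the following conditions:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $g$ has finitely many discontinuities;
\item $\int\log s_i\,d\mu>-\infty$ for some agent $i$.
\end{enumerate}
\end{thrm}

Condition (b) holds, for example, in any symmetric equilibrium when the support of $\mu$ excludes zero.

The proof, in Appendix \ref{app:entropy}, has three steps. Proposition \ref{prp:inject} makes $g$ invertible with respect to any atomless invariant measure. Next, $g$ is monotone on each set of a partition with finite entropy. In case (b) these sets may be interlaced arbitrarily, so the usual count of intervals of monotonicity is not available. The last step is the following lemma.

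\begin{lemm}\label{lem:ergodic}
Let $T$ be a Borel bijection of a Borel set $X\subset\mathbb R$, with an atomless ergodic invariant probability measure $\mu$. If $T$ is monotone on each set of a countable Borel partition with finite entropy, then $h_\mu(T)=0$.
\end{lemm}

The finite entropy of the partition cannot be dropped, because exchanges of countably many intervals can have positive entropy \citep{AOW}.

\section{Concluding Remarks}\label{sec:end}

Whether strategic agents can make a concave one-sector economy fluctuate depends on what each of them may consume. A common pool gives monotone paths. Income shares give convergence as long as the largest owner is indispensable for growth. With two agents, or when all shares are below one half, cycles become possible as soon as this condition fails.

Some questions remain. We have not determined the exact threshold for $n\ge3$ and $\bar\theta\ge1/2$, or for unequal shares under the Inada condition. We do not know whether the conditions in Theorem \ref{thm:entropy} can be removed. That theorem concerns invariant measures, and for a discontinuous law of motion it does not exclude topological notions of chaos. Finally, our general results describe all the equilibria that exist, and they do not assert existence for arbitrary heterogeneous agents.

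\appendix

\section{The Strategy Space: Proofs}\label{app:space}

We use the following form of the Spence--Mirrlees argument.

\begin{lemm}\label{lem:SM}
For $j=1,2$, let $P_j(z,v)=p_j(z)+q_j(z)v$, where $p_j$ and $q_j>0$ are continuous and nonincreasing on $[z_0,z_1]$ and differentiable in its interior, with $z_0<z_1$. Put $M_j:=-(p_j'+q_j'v)/q_j$, and suppose that $M_1<M_2$ for interior $z$ and $v\ge0$. If $v_0\ge0$ and $P_2(z_1,v_1)\ge P_2(z_0,v_0)$, then $P_1(z_1,v_1)>P_1(z_0,v_0)$.
\end{lemm}

\begin{proof}
Define $v(z)$ by $P_1(z,v(z))=P_1(z_0,v_0)$. Then $v(z)\ge0$ and $v'=M_1$, so $P_2(z,v(z))$ has derivative $q_2(M_1-M_2)<0$. Thus $P_2(z_1,v(z_1))<P_2(z_0,v_0)\le P_2(z_1,v_1)$. Hence $v_1>v(z_1)$, which is the claim.
\end{proof}

Say that agent $i$ evaluates a stock $z\le y$ \emph{at resources $y$} by $U_i(y-z,V_i(z))$. The corresponding rate $M$ is $m_i(y-z,v)$. Since \eqref{eq:mrs} is strictly decreasing in $c$, we obtain:
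\begin{enumerate}[leftmargin=3em]
\item[(SC)] Let $z_0<z_1\le y<y'$. If $z_1$ is weakly preferred to $z_0$ at resources $y$, it is strictly preferred at resources $y'$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:RP}}

In (a), choosing $z$ is feasible at $k$ and yields strictly more consumption than $g(k)$. It must therefore yield a strictly lower continuation value.

In (b), $g(k)$ is weakly preferred to $g(k')$ at resources $y_i(k)$. If $y_i(k')>y_i(k)$, then $g(k)$ lies in the window at $k'$ and is strictly preferred there by (SC), a contradiction. Hence $y_i(k')\le y_i(k)$, and
\[
V_i(k')\le U_i\big(y_i(k)-g(k'),V_i(g(k'))\big)\le V_i(k).
\]
\qed

\subsection{Proof of Proposition \ref{prp:inject}}

Let $k<k'$ and $g(k)=g(k')=z>0$. There is an agent $i$ with $\ell_i(k)<z$ and $y_i(k)<y_i(k')$. In $\mathcal C$, take one whose consumption is larger at $k'$. In $\mathcal S$, take one with $s_i(k)>0$ and $s_i(k')\le s_i(k)$, who exists because total saving is the same at both stocks.

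Choose a rational $r\in(y_i(k),y_i(k'))$, and note that $r>z$. By (SC), at resources $r$ the stock $z$ is strictly preferred to each stock in $[\ell_i(k),z)$. It is also strictly preferred to each stock in $(z,r]$, since otherwise (SC) would contradict its optimality at $k'$. So $z$ is a strict local maximizer of $\zeta\mapsto U_i(r-\zeta,V_i(\zeta))$. Any real function on an interval has at most countably many strict local maximizers, and there are countably many pairs $(i,r)$. This proves the first statement.

A continuous function that is not monotone on an interval takes a continuum of values at least twice, by the intermediate value theorem. This gives the second statement. The third follows because $g\ge0=g(0)$. \qed

\section{Convergence: Proof of Theorem \ref{thm:converge}}\label{app:conv}

Let $i$ be an agent with $\theta_i=\bar\theta$. Write $\ell_t$, $y_t$ and $v_t$ for the values of $\ell_i$, $y_i$ and $V_i$ at $k_t$. Discarding finitely many dates, assume that $k_t\ge\kappa$ for all $t$. Then
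\begin{equation}\label{eq:veto}
\ell_t\le\phi(k_t)\le k_t .
\end{equation}
Suppose the path is not eventually monotone. Then $k_{t+1}\neq k_t$ for all $t$, and there are infinitely many peaks. Let $1\le p<q$ be the dates of two successive peaks, and let $t$ be the date of the trough between them. Thus $t\geq2$ and
\[
k_{t-1}>k_t<k_{t+1}<\dots<k_q.
\]
Since $\ell_t\le k_t=g(k_{t-1})<g(k_t)$, Lemma \ref{lem:RP}(b) gives $v_{t-1}\le v_t$. By \eqref{eq:veto} and Lemma \ref{lem:RP}(a), the value rises whenever the stock rises. Hence
\begin{equation}\label{eq:values}
v_{t-1}\le v_t<v_{t+1}<\dots<v_q .
\end{equation}
Applying Lemma \ref{lem:RP}(a) at $k_{t-2}$, we deduce that for $t\le s\le q$,
\begin{equation}\label{eq:below}
k_s<k_{t-1}\quad\Longrightarrow\quad k_s<\ell_{t-2}.
\end{equation}

We claim that $k_s<\ell_{t-2}$ for all $t\le s\le q$. For $s=t$ this follows from \eqref{eq:below}. Suppose it holds for some $s<q$. Then $\ell_s\le k_s<\ell_{t-2}\le k_{t-2}$, so \eqref{eq:window} gives $y_s<y_{t-2}$. If $k_{s+1}>k_{t-1}$, then $\ell_s\le g(k_{t-2})<g(k_s)$, and Lemma \ref{lem:RP}(b) gives $y_{t-2}\le y_s$, a contradiction. The equality $k_{s+1}=k_{t-1}$ is excluded by \eqref{eq:values}. So $k_{s+1}<k_{t-1}$, and \eqref{eq:below} completes the induction.

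Since $p-1\le t-2<t$, we have $k_{t-2}\le k_p$. Therefore
\[
k_q<\ell_{t-2}\le\phi(k_{t-2})\le\phi(k_p).
\]
The iterates of $\phi$ from any point above $\kappa$ decrease to $\kappa$. Hence the peaks tend to $\kappa$, and so does the path. If \eqref{eq:threshold} holds, then $\kappa=0$ and the argument applies to every path. \qed

\section{Cycles: Details and Proofs}\label{app:cycles}

\subsection{Two Auxiliary Results}

The first lemma concerns identical agents with equal shares, and we omit the index $i$. Define
\[
\widehat U(c,v):=\alpha(c)^nv+n\int_0^c\alpha(x)^{n-1}u'(x)\,dx .
\]
For a bounded upper semicontinuous $W:K\to\mathbb R_+$, let $\Gamma_W(k)$ be the nonempty compact set of maximizers of the \emph{potential} $\widehat U((f(k)-z)/n,W(z))$ over $z\in[0,f(k)]$. Put
\[
\mathcal TW(k):=\max_{z\in\Gamma_W(k)}U\big((f(k)-z)/n,W(z)\big).
\]

\begin{lemm}\label{lem:sym}
\emph{(a)} If $x\in\Gamma_W(k)$ and $c=(f(k)-x)/n$, then
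\[
U(c+x-z,W(z))\le U(c,W(x))\qquad\text{for all }z\in[0,x+c].
\]
\emph{(b)} Let $\omega\ge0$ be bounded and upper semicontinuous, and let $\overline V\ge0$ be bounded and continuous. Let $\mathcal V$ be the set of nondecreasing right-continuous functions $V$ on $K$ with $0\le V\le\overline V$. If $\mathcal T(V\vee\omega)\le\overline V$ for all $V\in\mathcal V$, then $V=\mathcal T(V\vee\omega)$ for some $V\in\mathcal V$.
\end{lemm}

Here $\vee$ denotes the pointwise maximum. When $\omega=0$, part (a) shows that selecting a maximizer in the definition of $\mathcal TV$ gives a symmetric equilibrium with payoff $V$.

\begin{proof}
(a) In the notation of Lemma \ref{lem:SM}, the potential has rate $m(c+(x-z)/n,v)$, and the individual objective has rate $m(c+x-z,v)$. For $z>x$ the potential has the smaller rate. So if the agent weakly preferred $z$ to $x$, the potential would be strictly larger at $z$, which is impossible. For $z<x$ the individual objective has the smaller rate, so the agent strictly prefers $x$.

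(b) We first check that $\mathcal TW$ is nondecreasing and right-continuous. Let $k<k'$, $x\in\Gamma_W(k)$ and $x'\in\Gamma_W(k')$, with associated consumption $c$ and $c'$. Lemma \ref{lem:SM}, applied to the two potentials, gives $x\le x'$. In particular, $\Gamma_W(k)$ is a singleton for all but countably many $k$. Since $c'+x'-x\ge c$, part (a) gives
\[
U(c',W(x'))\ge U(c'+x'-x,W(x))\ge U(c,W(x)),
\]
so $\mathcal TW$ is nondecreasing. If $k_j\downarrow k$, upper semicontinuity shows that limits of points of $\Gamma_W(k_j)$ lie in $\Gamma_W(k)$, and that $\limsup\mathcal TW(k_j)\le\mathcal TW(k)$. So $\mathcal TW$ is right-continuous.

Thus $V\mapsto\mathcal T(V\vee\omega)$ maps $\mathcal V$ into itself. Elements of $\mathcal V$ that agree almost everywhere are equal. By Helly's theorem, $\mathcal V$ is a nonempty compact convex subset of $L^1(K)$. By Schauder's theorem, it remains to prove continuity.

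Let $V_j\to V$ in $L^1$, and put $W_j:=V_j\vee\omega$ and $W:=V\vee\omega$. Then $V_j\to V$ at every positive continuity point of $V$, and $\limsup W_j(z_j)\le W(z)$ whenever $z_j\to z\in K$. Fix $k>0$ such that $V$ is continuous at $f(k)$ and $\Gamma_W(k)=\{x\}$. This excludes only countably many $k$.

There are $\zeta_j\to x$ in $[0,f(k)]$ with $\liminf W_j(\zeta_j)\ge W(x)$. Indeed, take $\zeta_j=x$ if $x=f(k)$ or $W(x)=\omega(x)$. Otherwise approach $x$ from the right, slowly enough, through continuity points of $V$.

Now let $x_j\in\Gamma_{W_j}(k)$, and let $(z,v)$ be a limit point of $(x_j,W_j(x_j))$. Then $v\le W(z)$, and comparison with $\zeta_j$ gives
\[
\widehat U((f(k)-z)/n,v)\ge\widehat U((f(k)-x)/n,W(x)).
\]
Hence $(z,v)=(x,W(x))$, and $\mathcal TW_j(k)\to\mathcal TW(k)$. Bounded convergence gives convergence in $L^1$.
\end{proof}

\begin{lemm}\label{lem:graft}
Take an equilibrium of $\mathcal S$ with payoffs $V_i$, and a finite set $E$ that meets none of its windows. Change the strategies on $E$ so that $g(E)\subset E$. Suppose that, for all $i$ and $k\in E$, the new window meets $E$ only at $g(k)$, and the new payoff is at least $U_i(y_i(k)-z,V_i(z))$ for every other $z$ in that window. Then the new profile is an equilibrium.
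\end{lemm}

\begin{proof}
Payoffs and windows outside $E$ are unchanged, so \eqref{eq:bellman} still holds there. On $E$ it holds by hypothesis.
\end{proof}

\subsection{Proof of Proposition \ref{prp:attract}}

We use the preferences
\begin{equation}\label{eq:prefs}
u_i(c)=(c+\eta)^{1-\eps}-\eta,\qquad\alpha_i(c)=\beta_i+\frac{\eps c}{1+c},
\end{equation}
with $\eta=1$ in part (a) and $\eta=0$ in part (b). Here $\eps>0$ is small, and $\beta_i$ is close to $\beta_i^0:=1/(\theta_if'(b))$. By (C2), the economy is then regular. The phrase ``in the limit'' refers to $\eps\to0$ and $\beta_i\to\beta_i^0$, under which $U_i(c,v)\to c+\beta_i^0v$ uniformly on bounded sets.

Consumption on the cycle is $c_i^a:=\theta_if(a)-\sigma_i>0$ at $a$ and $c_i^b:=\theta_i(f(b)-a)>0$ at $b$. Let $w_i$ be the utility of the stream $c_i^a,c_i^b,c_i^a,\dots$, and define on $K$
\[
\overline V_i(z):=U_i\big(\theta_i(f(z)-a)^+,w_i\big)-\theta_i(a-f(z))^+ .
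\]
Under \eqref{eq:push}, $V_i(a)=w_i$ and $V_i=\overline V_i$ on $H\setminus\{a\}$. In the limit, $\overline V_i(z)=\theta_i(f(z)-a)+\beta_iw_i$ on all of $K$. By concavity and (C1),
\[
f((1-\theta_i)a)\ge(1-\theta_i)f(a)>b-\sigma_i>a .
\]
Hence every window at a stock in $H$ is contained in $H$.

\medskip\noindent\emph{Step 1: the stock $a$.} The window is $[b-\sigma_i,b+c_i^a]$, which excludes $a$. The agent therefore maximizes
\[
J_i(z):=U_i\big(c_i^a+b-z,\overline V_i(z)\big).
\]
The derivative $J_i'(b)$ is continuous in $(\beta_i,\eps)$, and it equals $\beta_i\theta_if'(b)-1$ when $\eps=0$. By the intermediate value theorem we can choose $\beta_i=\beta_i(\eps)\to\beta_i^0$ so that $J_i'(b)=0$. We keep this choice from now on.

As $\eps\to0$, $J_i$ converges uniformly on the window, and in $C^2$ near $b$. The limit has a negative second derivative and its maximum at $b$. So, for small $\eps$, $J_i$ is concave on a fixed neighborhood of $b$ and is below $J_i(b)$ outside it. Thus $b$ is optimal.

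\medskip\noindent\emph{Step 2: the other stocks in $H$.} In the limit, (C3) and (C1) give
\[
(1+\beta_i)\big(\overline V_i(b)-w_i\big)=c_i^b-c_i^a\le\theta_if'(b)(b-a)+\sigma_i<\Big(\frac1{\beta_i}+1\Big)(b-a).
\]
Also, in the limit, $\beta_i\overline V_i(z)-z$ is maximized over $K$ at $b$. Hence there is $\gamma>0$ such that, in the limit,
\begin{equation}\label{eq:spike}
\beta_iw_i-a\ge\beta_i\overline V_i(z)-z+\gamma\qquad\text{for all }z\in K.
\end{equation}
By uniform convergence, $a$ is the best choice at every $k\in H\setminus\{a\}$ when $\eps$ is small. Setting $z=a$ also shows that $w_i>\overline V_i(a)$.

\medskip\noindent\emph{Step 3: low stocks in part} (a). Put $\underline a:=f^{-1}(a)$. For $k<\underline a$, let every agent save her whole income. Then $V_i=\beta_iV_i\circ f$ on $[0,\underline a]$, and every path from a positive stock enters $H$.

Fix $\lambda$ with $1<\lambda<f'(a)/f'(b)$. Because $\eta=1$, the following hold for small $\eps$:
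\[
\beta_i\overline V_i'\ge\lambda\ \text{ on }[\underline a,a],\qquad
\beta_if'\ge1\ \text{ on }(0,a],\qquad
U_i(c,v)\le\lambda c+\beta_iv,
\]
the last for all feasible $c$ and $v$. The first inequality and $w_i>\overline V_i(a)$ show that $\beta_iV_i(z)-\lambda z$ is nondecreasing on $[\underline a,a]$. By the second inequality and $V_i=\beta_iV_i\circ f$, this property passes to each successive preimage of $[\underline a,a]$ under $f$. These closed intervals are adjacent and cover $(0,a]$, so it holds on $(0,a]$.

For $0<k<\underline a$, a deviation is a stock $z\in(0,f(k))$. It yields at most
\[
\lambda(f(k)-z)+\beta_iV_i(z)\le\beta_iV_i(f(k))=V_i(k).
\]
At $k=0$ there is no choice. This proves (a).

\medskip\noindent\emph{Step 4: low stocks in part} (b). We apply Lemma \ref{lem:sym}(b) with $\overline V$ as above, and with $\omega$ equal to $w$ at $a$ and zero elsewhere. For $z\le f(k)<a$, inequality \eqref{eq:spike} gives, in the limit,
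\begin{equation}\label{eq:low}
\frac{f(k)-z}{n}+\beta\overline V(z)\le\overline V(k)-\gamma .
\end{equation}
Taking $k=z=0$ shows that $\overline V(0)>0$. Hence $\overline V>0$ for small $\eps$.

Let $V\in\mathcal V$ and $W=V\vee\omega$. Then $W(a)=w$, and $W\le\overline V$ elsewhere. For small $\eps$, independently of $V$, inequality \eqref{eq:low} gives $\mathcal TW\le\overline V$ outside $H$. Moreover, $\widehat U((f(k)-z)/n,v)$ converges uniformly on bounded sets to $\beta^{n-1}(f(k)-z+\beta v)$. So \eqref{eq:spike} gives $\Gamma_W=\{a\}$ and $\mathcal TW=\overline V$ on $H$.

The lemma yields a fixed point $V$. Use \eqref{eq:push} on $H$. Outside $H$, let the agents contribute equally to a stock that attains $\mathcal T(V\vee\omega)$. This profile has payoff $V\vee\omega$. It satisfies \eqref{eq:bellman} on $H$ by Steps 1 and 2, and elsewhere by Lemma \ref{lem:sym}(a). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

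Theorem \ref{thm:converge} shows that (i) implies (ii). Assume now that $(1-\bar\theta)A>1$.

\medskip\noindent\emph{Two agents.} The smaller share is $\theta:=1-\bar\theta$. Choose $f$ satisfying (T) with $f'(3)=1/\theta$ and $f'(0)\le\min\{A,1/\theta+1/2\}$. Then $\theta f(1)>1$. Take $a=1$, choose $b\in(2,3)$ with $b<2\theta f(1)$, and put $\sigma_1=\sigma_2=b/2$. Conditions (C1) and (C2) are immediate, and the left side of (C3) is at most $(b-1)/2<1$. Proposition \ref{prp:attract} gives both claims for $n=2$.

\medskip\noindent\emph{Shares below one half.} Choose $R\le A$ with $1/(1-\bar\theta)<R<1/\bar\theta$. Choose $b<R$ so close to $R$ that $(1-\bar\theta)b>1$ and $b>1+\bar\theta(R-1)$. Let $f(k)=Rk(1+k^p)^{-1/p}$, with $p$ so large that $f(1)>b$. Then $f'(0)=R$ and $f<R$. Use \eqref{eq:prefs} with $\eta=1$ and a common $\beta<1$ such that $\beta R>1$ and $\theta_i(f(1)-b)>2(1-\beta)$ for all $i$.

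If nobody ever saves, then $V_i=u(\theta_if)$ and all windows lie in $[0,1)$. The payoff from saving $z$ has derivative at most $-u'(1)+u'(0)\theta_iR$, which is negative for small $\eps$. So this profile is an equilibrium.

Change it on $E=\{1,b\}$ by setting $s_i(1)=\theta_ib$ and $s_i(b)=\theta_i$. The window at $1$ starts above $1$, and the window at $b$ ends below $b$. A deviation yields at most $2u(1)\le2$. Conforming yields at least $u(\theta_i(f(1)-b))/(1-\beta)$, which exceeds $2$ for small $\eps$. Lemma \ref{lem:graft} applies.

\medskip\noindent\emph{Equal shares and $n\ge3$, with the Inada condition.} Put $r:=n/(n-1)<A$ and $\beta:=1-1/(n(n-1))$. Direct calculation gives
\begin{equation}\label{eq:numbers}
\beta r>1,\quad\beta(n-1)<n-\beta r,\quad\beta(2n-1)>4,\quad r^2<n,\quad r+1<n .
\end{equation}
Let $u(c)=(nc)^{1-\eps}$ and $\alpha(c)=\beta+\eps c/(1+c)$, so that $U(c,v)\to nc+\beta v$ uniformly on bounded sets. Let $f(k)=Rk(1+(k/r)^p)^{-1/p}$, where $R\downarrow r$ and $p\to\infty$ as $\eps\to0$, in such a way that $f(1)>r$. Then $f\to\min\{rk,r^2\}$ uniformly. Choose $b\in(r,f(1))$, so that $b\to r$.

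Fix a small $\delta>0$ and put $\overline V(k):=rk+\delta$. Let $V\in\mathcal V$ and $x\in\Gamma_V(k)$. Lemma \ref{lem:sym}(a) with $z=0$ gives $(n-\beta r)x\le\beta\delta+o(1)$, uniformly in $V$ and $k$. By \eqref{eq:numbers}, for small $\eps$ we have $x\le\delta$ and
\[
\mathcal TV(k)\le rk+\frac{\beta(n-1)}{n-\beta r}\,\delta+o(1)\le\overline V(k).
\]
Lemma \ref{lem:sym}(b) with $\omega=0$ gives an equilibrium with $V\le\overline V$. Its windows end below $\delta+r^2/n+o(1)<1$.

Change it symmetrically on $E=\{1,b\}$ so that $g(1)=b$ and $g(b)=1$. The window at $1$ starts at $b/r>1$. The window at $b$ ends at $1+(r^2-1)/n+o(1)<b$. Since $\beta r<n$, a deviation at $k\in E$ yields at most $f(k)+\beta g(k)+\delta+o(1)$. In the limit these bounds are $r(1+\beta)+\delta$ at $1$ and $r^2+\beta+\delta$ at $b$.

The payoff from conforming at $1$ tends to
\[
w=\frac{\beta(r^2-1)}{1-\beta^2}=\frac{r\beta(2n-1)}{1+\beta}>r(1+\beta),
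\]
and the payoff at $b$ tends to $r^2-1+\beta w>r^2+\beta$. Lemma \ref{lem:graft} applies when $\delta$, and then $\eps$, are small enough. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Let $\bar\alpha:=\sup\alpha$. Apply Lemma \ref{lem:sym}(b) to $\mathcal S_n$, with $\omega=0$ and the constant $\overline V=u(\bar k)/(1-\bar\alpha)$. This gives a symmetric equilibrium with law $g_n$ and payoff $V_n$. Comparing the potential at $g_n(k)$ with the potential at zero, and using that $\alpha$ is nondecreasing, we get
\[
n\big[u(f(k))-u(f(k)-g_n(k))\big]\le\overline V .
\]
Hence $g_n\le\delta_n:=\overline V/(nu'(\bar k))\to0$, and
\[
V_n(k)\le u(f(k))+\frac{u(f(\delta_n))}{1-\bar\alpha}.
\]

Let $E$ be the set of values of the simple sequence, and prescribe $s_i(k_t)=k_{t+1}/n$ on $E$. Every window contains the next stock and has length at most $\bar k/n$. So the conditions on windows in Lemma \ref{lem:graft} hold for large $n$. A deviation at $k_t$ yields at most $d_t+o(1)$. Since $E$ is finite and $w_t>d_t$, the lemma applies.

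Conversely, in a symmetric equilibrium an agent can consume her whole income at dates $t$ and $t+1$. Hence
\[
w_t\ge u(f(k_t))+\alpha(f(k_t))\,u\big(f((1-1/n)k_{t+1})\big).
\]
Letting $n\to\infty$ gives $w_t\ge d_t$. \qed

\section{Entropy: Proofs}\label{app:entropy}

We use standard facts from ergodic theory; see \citet{Rok}. The entropy of an invariant measure is the integral of the entropies of its ergodic components. For an invertible $T$ and a partition $\mathcal Q$ of finite entropy,
\[
h(T,\mathcal Q)=H\Big(\mathcal Q\,\Big|\,\bigvee_{t\ge1}T^{-t}\mathcal Q\Big)=h(T^{-1},T\mathcal Q).
\]

\subsection{Proof of Lemma \ref{lem:ergodic}}

Suppose that $h_\mu(T)>0$. Refining the given partition by a finite one, we obtain a partition $\mathcal Q$ of finite entropy such that $h(T,\mathcal Q)>0$ and $T$ is monotone on each of its sets. Put
\[
\mathcal Q_N^+:=\bigvee_{t=0}^{N-1}T^{-t}\mathcal Q,\qquad
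\mathcal Q_N^-:=T^N\mathcal Q_N^+=\bigvee_{t=1}^{N}T^{t}\mathcal Q .
\]
Let $\mathcal A^\pm$ be the $\sigma$-algebra generated by all the $\mathcal Q_N^\pm$, and let $\mu_x^\pm$ be the conditional measures given $\mathcal A^\pm$.

\medskip\noindent\emph{Step 1: the conditional measures are atomless.} Let $\pi(x):=\mu_x^+(\{x\})$. The conditional measure given $T^{-1}\mathcal A^+$ is $\nu_x(B)=\mu^+_{Tx}(TB)$. We obtain $\mu_x^+$ by conditioning $\nu_x$ on the set $\mathcal Q(x)$ of the partition that contains $x$. Hence, almost everywhere,
\[
\pi(Tx)=\pi(x)\,\nu_x(\mathcal Q(x))\le\pi(x).
\]
Since $T$ preserves $\mu$, equality holds almost everywhere. By ergodicity $\pi$ is constant. If the constant were positive, then $\nu_x(\mathcal Q(x))=1$ almost everywhere, and
\[
h(T,\mathcal Q)=-\int\log\nu_x(\mathcal Q(x))\,d\mu=0 .
\]
So $\pi=0$. Because $\int\pi\,d\mu=\int\sum_z\mu_x^+(\{z\})^2\,d\mu(x)$, almost every $\mu_x^+$ is atomless. The same argument for $T^{-1}$ and $T\mathcal Q$ shows that almost every $\mu_x^-$ is atomless.

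\medskip\noindent\emph{Step 2: ranks.} Define the rank of $x$ within its set of the partition by
\[
\rho_N^\pm(x):=\mu\big((-\infty,x]\mid\mathcal Q_N^\pm(x)\big).
\]
It is uniformly distributed on $[0,1]$, since $\mu$ is atomless. By martingale convergence, for almost every $x$ the distribution function of $\mu(\cdot\mid\mathcal Q_N^\pm(x))$ converges to that of $\mu_x^\pm$ at all rationals. The limit is continuous by Step 1, so convergence holds at every point. Thus $\rho_N^\pm(x)\to\rho^\pm(x):=\mu_x^\pm((-\infty,x])$ almost everywhere, and $\rho^\pm$ is uniformly distributed.

The map $T^N$ sends each set of $\mathcal Q_N^+$ monotonically onto a set of $\mathcal Q_N^-$, and it preserves measure. Hence $\rho_N^-\circ T^N$ equals $\rho_N^+$ or $1-\rho_N^+$ on each such set. With $\psi^\pm:=|\rho^\pm-1/2|$, we get
\[
\|\psi^-\circ T^N-\psi^+\|_1\le\|\rho^--\rho_N^-\|_1+\|\rho_N^+-\rho^+\|_1\to0 .
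\]
Consequently
\[
\|\psi^-\circ T-\psi^-\|_1=\|\psi^-\circ T^{N+1}-\psi^-\circ T^N\|_1\to0 .
\]
So $\psi^-$ is invariant, and therefore constant. This contradicts the uniform distribution of $\rho^-$. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}

Each hypothesis passes to almost every ergodic component, so we may assume that $\mu$ is ergodic. If $\mu$ has an atom, it is carried by a periodic orbit and has zero entropy. Assume that it is atomless.

Let $D$ be the countable set of stocks with several preimages, given by Proposition \ref{prp:inject}. The set $X_0:=\bigcap_{t\ge0}g^{-t}(K\setminus D)$ has full measure, and $g$ maps it injectively into itself. Injective Borel images of Borel sets are Borel. So $X:=\bigcap_{t\ge0}g^t(X_0)$ is a Borel set of full measure on which $g$ is a bijection.

In case (a), Proposition \ref{prp:inject} gives a finite partition into intervals and points on which $g$ is monotone. Lemma \ref{lem:ergodic} applies.

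In case (b), we may remove an invariant null set and assume that $s_i>0$ on $X$. Let $j(x)$ be the least nonnegative integer such that
\[
2^{-j(x)}\le\min\{s_i(x),\,s_i(g^{-1}x)\}.
\]
By hypothesis and invariance, $j$ is integrable. The partition into its level sets therefore has finite entropy $H(j)$. Partition $X$ according to the triple
\[
\big(j(x),\ \lfloor2^{j(x)}x\rfloor,\ \lfloor2^{j(x)}g(x)\rfloor\big).
\]
The entropy of this partition is at most $H(j)+2\int\log(2^{j}\bar k+1)\,d\mu<\infty$.

Let $x<x'$ belong to the same set, with common index $j$. Then $x'-x<2^{-j}\le s_i(g^{-1}x')$, so $x$ lies in agent $i$'s window at $g^{-1}x'$. Lemma \ref{lem:RP}(a) gives $V_i(x)<V_i(x')$. If $g(x')<g(x)$, then $g(x)-g(x')<2^{-j}\le s_i(x)$, and Lemma \ref{lem:RP}(b) gives $V_i(x')\le V_i(x)$, a contradiction. Hence $g$ is increasing on each set of the partition, and Lemma \ref{lem:ergodic} completes the proof. \qed

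\begin{thebibliography}{99}

\bibitem[Akao and Sorger(2012)]{AS}
Akao, K.-I. and G. Sorger (2012). On the sustainability of a common property resource: An implication from dynamic game theory. Working paper 1201, Waseda University.

\bibitem[Alcal\'a et al.(2016)]{ATD}
Alcal\'a, L., F. Tohm\'e, and C. Dab\'us (2016). Strategic growth with recursive preferences: Decreasing marginal impatience. arXiv:1608.06959.

\bibitem[Amir(1996)]{Amir}
Amir, R. (1996). Continuous stochastic games of capital accumulation with convex transitions. \emph{Games and Economic Behavior} 15, 111--131.

\bibitem[Arnoux et al.(1985)]{AOW}
Arnoux, P., D. Ornstein, and B. Weiss (1985). Cutting and stacking, interval exchanges and geometric models. \emph{Israel Journal of Mathematics} 50, 160--168.

\bibitem[Battaglini(2021)]{Bat}
Battaglini, M. (2021). Chaos and unpredictability in dynamic social problems. CEPR Discussion Paper 15662.

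\bibitem[Battaglini et al.(2012)]{BNP}
Battaglini, M., S. Nunnari, and T. Palfrey (2012). The free rider problem: A dynamic analysis. NBER Working Paper 17926.

\bibitem[Beals and Koopmans(1969)]{BK}
Beals, R. and T. Koopmans (1969). Maximizing stationary utility in a constant technology. \emph{SIAM Journal on Applied Mathematics} 17, 1001--1015.

\bibitem[Becker and Foias(1987)]{BF}
Becker, R. and C. Foias (1987). A characterization of Ramsey equilibrium. \emph{Journal of Economic Theory} 41, 173--184.

\bibitem[Benhabib and Radner(1992)]{BR}
Benhabib, J. and R. Radner (1992). The joint exploitation of a productive asset: A game-theoretic approach. \emph{Economic Theory} 2, 155--190.

\bibitem[Bergstrom et al.(1986)]{BBV}
Bergstrom, T., L. Blume, and H. Varian (1986). On the private provision of public goods. \emph{Journal of Public Economics} 29, 25--49.

\bibitem[Dechert and Nishimura(1983)]{DN}
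Dechert, W. D. and K. Nishimura (1983). A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. \emph{Journal of Economic Theory} 31, 332--354.

\bibitem[Dockner and Sorger(1996)]{DoS}
Dockner, E. and G. Sorger (1996). Existence and properties of equilibria for a dynamic game on productive assets. \emph{Journal of Economic Theory} 71, 209--227.

\bibitem[Dutta and Sundaram(1993)]{DS}
Dutta, P. K. and R. K. Sundaram (1993). How different can strategic models be? \emph{Journal of Economic Theory} 60, 42--61.

\bibitem[Krusell and Smith(2003)]{KS}
Krusell, P. and A. Smith (2003). Consumption--savings decisions with quasi-geometric discounting. \emph{Econometrica} 71, 365--375.

\bibitem[Levhari and Mirman(1980)]{LM}
Levhari, D. and L. Mirman (1980). The great fish war: An example using a dynamic Cournot--Nash solution. \emph{Bell Journal of Economics} 11, 322--334.

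\bibitem[Ma\~n\'e(1981)]{Mane}
Ma\~n\'e, R. (1981). A proof of Pesin's formula. \emph{Ergodic Theory and Dynamical Systems} 1, 95--102.

\bibitem[Monderer and Shapley(1996)]{MS}
Monderer, D. and L. Shapley (1996). Potential games. \emph{Games and Economic Behavior} 14, 124--143.

\bibitem[Pichler and Sorger(2009)]{PS}
Pichler, P. and G. Sorger (2009). Wealth distribution and aggregate time-preference. \emph{Journal of Economic Dynamics and Control} 33, 1--14.

\bibitem[Rokhlin(1967)]{Rok}
Rokhlin, V. A. (1967). Lectures on the entropy theory of measure-preserving transformations. \emph{Russian Mathematical Surveys} 22(5), 1--52.

\bibitem[Sundaram(1989)]{Sun}
Sundaram, R. K. (1989). Perfect equilibrium in non-randomized strategies in a class of symmetric dynamic games. \emph{Journal of Economic Theory} 47, 153--177.

\end{thebibliography}

\end{document}
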